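# Optimal data sites for samplet limits and the exact rate for Halton points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giacchi, Multerer and Quizi have shown that samplets converge to multiwavelets as the number $N$ of data sites grows. For deterministic sites, they bound the error of the underlying orthogonal polynomials by the star discrepancy. We determine how far this bound can be improved on the dyadic partition of $[0,1)^d$. For every probability measure that gives each cell at least a fixed fraction of the mass of its parent, we construct one infinite sequence of sites whose filter error in a cluster with $n$ sites is $O(1/n)$, uniformly in $N$ and in the level of the cluster. No sequence attains $o(1/n)$, and the condition on the measure cannot be dropped. For Halton points in distinct prime bases and a tree of fixed depth at least $d$, the filter error has the exact maximal order $(\log N)^r/N$, where $r$ is the number of odd bases. We also prove that these points integrate every smooth function on the cube with error $O(\log N/N)$, in every dimension.

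## 1. Introduction

Samplets [15] carry the wavelet idea over to scattered data. The sites are organized in a cluster tree, and in each cluster a small orthogonal matrix, the filter, separates the polynomial content from details with vanishing moments. The construction descends from the discrete bases of [3], whose continuous counterparts are Alpert's multiwavelets [2]. Giacchi, Multerer and Quizi [13] have made this connection rigorous: if the sites are distributed according to a measure $\mathbb P$, samplets converge to the multiwavelets of $\mathbb P$.

The speed of convergence depends on the sites. For the Lebesgue measure on the cube, [13, Appendix A] bounds the error of the discrete orthogonal polynomials by a multiple of the star discrepancy, and [13, Section 6] compares the filter errors for Halton points with the rate $N^{-1+\varepsilon}$. Bounds of this type always contain logarithms. The star discrepancy of any sequence is at least $c(\log N)^{d/2}/N$ infinitely often [21], and for Halton points its maximal order is $(\log N)^d/N$, see [14, 18]. For general measures, sequences with star discrepancy $O((\log N)^{d+1/2}/N)$ are given in [1]. Whether a fixed integrand feels these logarithms is the question of [20].

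There are two known ways to avoid them. Herding integrates finitely many functions with error $O(1/N)$, see [5, 10], but its constant depends on the family of functions, and hence on the depth of the tree. Higher order digital sequences [12] handle smooth integrands, but are tied to the Lebesgue measure. Since samplet trees deepen as $N$ grows and data are rarely uniform, one wants a bound for general measures that holds on all levels at once.

We obtain such a bound and determine how far Halton points are from it. All statements concern the dyadic tree of the cube and any fixed downward closed set of vanishing moments.

- If $\mathbb P$ gives each cell at least a fixed fraction of the mass of its parent, there is a sequence whose filter error is $O(1/n)$ in every cluster with $n$ sites, uniformly in $N$ and in the level. This order is optimal (Theorem 3.1).
- For Halton points in distinct prime bases, $r$ of them odd, the filter error on a tree of fixed depth at least $d$ has maximal order $(\log N)^r/N$ (Theorem 4.1). Thus the order of the star discrepancy is attained if all bases are odd. For the standard bases it is too large by exactly one logarithm.
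- On the whole cube, the non-constant discrete orthonormal polynomials of these points converge with maximal order $\log N/N$ in every dimension (Corollary 4.3). The bound in [13] gives $(\log N)^d/N$.

Section 2 relates filter errors to integration errors. Section 3 constructs the optimal sequence, Section 4 treats Halton points, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Cells, sites and filters

The *dyadic tree* has the root $D=[0,1)^d$ on level $0$. A cell $\tau$ on level $j$ is bisected in the coordinate direction $1+(j\bmod d)$ into two congruent half-open boxes $\tau_1,\tau_2$.

**Definition 2.1.** Let $\theta>0$. A Borel probability measure $\mathbb P$ on $D$ is *$\theta$-balanced* if $\mathbb P(\tau_1),\mathbb P(\tau_2)\ge\theta\,\mathbb P(\tau)$ for every cell $\tau$.

Every density that is bounded above and away from zero defines a balanced measure. Singular measures are allowed as well. Unless stated otherwise, $\mathbb P$ is $\theta$-balanced.

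For a sequence $x_0,x_1,\ldots$ of distinct sites in $D$, we put
$$\widehat{\mathbb P}_N=\frac1N\sum_{n<N}\delta_{x_n},\qquad n_\tau(N)=\#\{n<N:x_n\in\tau\}.$$
Let $\Lambda\subset\mathbb N_0^d$ be finite, nonempty and downward closed, and let $\mathcal P_\Lambda$ be the span of the monomials $x^\alpha$, $\alpha\in\Lambda$. This space is invariant under the coordinate-wise increasing affine map $A_\tau$ from $\tau$ onto $D$. A descendant $i$ levels below $\tau$ is mapped by $A_\tau$ to a box with sides at most $2^{-\lfloor i/d\rfloor}$.

**Lemma 2.2.** *There is $K=K(d,\Lambda,\theta)$ such that*
$$\sup_\tau|f|^2\le\frac K{\mathbb P(\tau)}\int_\tau f^2\,d\mathbb P\qquad\text{for all cells }\tau\text{ and all }f\in\mathcal P_\Lambda .$$

*Proof.* By equivalence of norms on $\mathcal P_\Lambda$, the Lipschitz constant of $f\circ A_\tau^{-1}$ on $D$ is at most $C\sup_\tau|f|$. Hence $|f|\ge\frac12\sup_\tau|f|$ on some descendant $i_0=i_0(d,\Lambda)$ levels below $\tau$. Its mass is at least $\theta^{i_0}\mathbb P(\tau)$. ∎

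Let $\pi^\tau$ be the row vector of orthonormal polynomials for $\mathbb P|_\tau$. They are obtained from the monomials in graded lexicographic order and have positive leading coefficients. Extending each polynomial by zero outside its cell, we define the *filter* $Q_\tau\in\mathbb R^{2|\Lambda|\times|\Lambda|}$ by
$$\pi^\tau=[\pi^{\tau_1},\pi^{\tau_2}]\,Q_\tau. \tag{2.1}$$
Its columns are orthonormal. Replacing $\mathbb P$ by $\widehat{\mathbb P}_N$ gives $\pi^{\tau,(N)}$ and $Q_\tau^{(N)}$. The latter *is defined* once the sites in each child are unisolvent for $\mathcal P_\Lambda$.

These matrices are the scaling filters of [13, Sections 3.2 and 4.3], with the QR decompositions normalized to have a positive diagonal. Following [13, Section 6], we consider the projection error
$$e_\tau(N)=|\Lambda|^{-1/2}\big\|(I-Q_\tau Q_\tau^\intercal)Q_\tau^{(N)}\big\|_F .$$
The samplet and multiwavelet filters complete $Q_\tau^{(N)}$ and $Q_\tau$ to orthogonal matrices. Their projection error equals $e_\tau(N)$ for any choice of the completions, since the two off-diagonal blocks of an orthogonal matrix have the same Frobenius norm.

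### 2.2. Two estimates for the filter error

Let $G_\sigma$ be the Gram matrix of $\pi^\sigma$ with respect to $\widehat{\mathbb P}_N|_\sigma$.

**Lemma 2.3.** *The following statements hold with constants $c,C>0$ that depend only on $d,\Lambda,\theta$.*

*(i) If $\|G_{\tau_1}-I\|_2$ and $\|G_{\tau_2}-I\|_2$ are at most $\varepsilon\le1/2$, then $Q_\tau^{(N)}$ is defined and*
$$e_\tau(N)\le\|Q^{(N)}_\tau-Q_\tau\|_F\le C\varepsilon,\qquad \mathbb P(\tau)^{1/2}\sup_\tau|\pi^{\tau,(N)}-\pi^\tau|\le C\varepsilon .$$

*(ii) Whenever $Q_\tau^{(N)}$ is defined,*
$$e_\tau(N)\ge c\,\Big|\frac{n_{\tau_1}(N)}{n_\tau(N)}-\frac{\mathbb P(\tau_1)}{\mathbb P(\tau)}\Big| .$$

*Proof.* (i) By (2.1), $G_\tau=Q_\tau^\intercal\operatorname{diag}(G_{\tau_1},G_{\tau_2})Q_\tau$, so $\|G_\tau-I\|_2\le\varepsilon$. For each of the three cells, let $G_\sigma=R_\sigma^\intercal R_\sigma$ be the Cholesky factorization. It depends smoothly on $G_\sigma$, so $R_\sigma^{\pm1}=I+O(\varepsilon)$. The claims follow from Lemma 2.2 and the identities
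$$\pi^{\sigma,(N)}=\pi^\sigma R_\sigma^{-1},\qquad Q_\tau^{(N)}=\operatorname{diag}(R_{\tau_1},R_{\tau_2})\,Q_\tau R_\tau^{-1}.$$

(ii) Write the two ratios as $\cos^2a$ and $\cos^2b$ with $a,b\in[0,\pi/2]$, and let $\mathbf e$ be the first unit vector of $\mathbb R^{|\Lambda|}$. The first columns of $Q_\tau^{(N)}$ and $Q_\tau$ are $(\cos a\,\mathbf e,\sin a\,\mathbf e)$ and $(\cos b\,\mathbf e,\sin b\,\mathbf e)$. With $h=(-\sin b\,\mathbf e,\cos b\,\mathbf e)$, we get
$$Q_\tau^{(N)}\mathbf e=\cos(a-b)\,Q_\tau\mathbf e+\sin(a-b)\,h .$$
If $\eta$ is the distance from $h$ to the range of $Q_\tau$, then
$$|\Lambda|^{1/2}e_\tau(N)\ge\eta\,|\sin(a-b)|\ge\eta\,|\cos^2a-\cos^2b| .$$

The vector $h$ represents a function that is constant on each child, and its two values differ by at least $2\,\mathbb P(\tau)^{-1/2}$. Its distance to $\mathcal P_\Lambda$ in $L^2(\mathbb P|_\tau)$ is $\eta$. By Lemma 2.2, the closest polynomial differs from each of the two values by at most $\eta\,(K/(\theta\mathbb P(\tau)))^{1/2}$ on the respective child. Evaluation at a common boundary point gives $\eta\ge(\theta/K)^{1/2}$. ∎

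## 3. Optimal data sites

### 3.1. The optimal rate

**Theorem 3.1.** *Let $\mathbb P$ be $\theta$-balanced.*

*(i) There is a sequence of distinct sites, depending only on $\mathbb P$, with the following property. For each $\Lambda$ there is $C=C(d,\Lambda,\theta)$ such that, for all cells $\tau$ and all $N$ with $n_\tau(N)\ge C$, the filter $Q^{(N)}_\tau$ is defined and*
$$e_\tau(N)\le\|Q_\tau^{(N)}-Q_\tau\|_F\le\frac C{n_\tau(N)},\qquad \mathbb P(\tau)^{1/2}\sup_\tau|\pi^{\tau,(N)}-\pi^\tau|\le\frac C{n_\tau(N)} .$$

*(ii) For any sequence of sites, if $Q_\tau^{(N)}$ is defined and $x_N\in\tau$, then*
$$\max_{M\in\{N,N+1\}}n_\tau(M)\,e_\tau(M)\ge c(d,\Lambda,\theta)>0 .$$

Part (i) rests on the following statement about integration errors.

**Proposition 3.2.** *Let $\mathbb P$ be $\theta$-balanced and $0<\delta<1$. For each cell $\tau$ and each integer $l\ge1$, let $f_{\tau,l}\colon\tau\to[-1,1]$ be a Borel function whose oscillation on every descendant $i\ge0$ levels below $\tau$ is at most $\delta^i$. Then there is a sequence of distinct sites such that*
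$$\Big|\sum_{n<N,\ x_n\in\tau}f_{\tau,l}(x_n)-N\int_\tau f_{\tau,l}\,d\mathbb P\Big|\le C(\theta,\delta)\,l^2\qquad\text{for all }\tau,\ l,\ N .$$

Keeping every count $n_\sigma(N)$ within a constant of $N\mathbb P(\sigma)$ does not suffice. The $2^i$ descendants of $\tau$ at depth $i$ could then contribute an error of order $(2\delta)^i$, and we shall need $\delta=2^{-1/d}$. We coordinate the rounding errors across cells so that $2^i$ is replaced by $(i+1)^4$, with no dependence on $N$.

### 3.2. A selection lemma

The next lemma is a form of the Beck–Fiala theorem [8], in which one selects from sets of vectors as in [6]. We include the short proof.

**Lemma 3.3.** *Let $(V_\xi)$ be countably many finite families of vectors in the unit ball of $\ell^1$, each with $0$ in its convex hull. Assume that each coordinate is nonzero in only finitely many families. Then one can select $v_\xi\in V_\xi$ such that $\|\sum_\xi v_\xi\|_\infty\le2$.*

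*Proof.* By compactness of $\prod_\xi V_\xi$, it suffices to treat finitely many families. Start with convex weights $\lambda_{\xi,v}$ such that $\sum_v\lambda_{\xi,v}v=0$ for each $\xi$. Call $(\xi,v)$ *free* if $0<\lambda_{\xi,v}<1$. Call a coordinate $t$ *heavy* if the sum of $|v(t)|$ over the free pairs exceeds $2$.

If there are $F>0$ free pairs, then fewer than $F/2$ coordinates are heavy, and at most $F/2$ families contain a free pair. Hence the free weights can be moved in a nonzero direction that preserves each sum $\sum_v\lambda_{\xi,v}$ and each heavy coordinate of $\sum_{\xi,v}\lambda_{\xi,v}v$. Move until a weight reaches $0$ or $1$, and repeat until no pair is free. A coordinate equals zero as long as it is heavy, and it changes by at most $2$ afterwards. ∎

### 3.3. Construction of the sequence

*Proof of Proposition 3.2.* Put $B=\lceil2/\theta\rceil$ and $A=(B+1)/\theta$. We assign to every index $n\in\mathbb N_0$ a descending chain of cells, one level at a time. Let $\nu_\sigma(N)$ be the number of indices $n<N$ assigned to $\sigma$. We maintain
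$$|\nu_\sigma(N)-N\mathbb P(\sigma)|\le A\qquad\text{for all }N, \tag{3.1}$$
which is trivial for the root.

Assume that the levels up to $j$ are done. For a cell $\sigma$ on level $j$, put $p=\mathbb P(\sigma_1)/\mathbb P(\sigma)$ and list the indices assigned to $\sigma$ in increasing order. We have to decide which of them pass to $\sigma_1$. Write the number of such indices among the first $a$ as $pa+Y_\sigma(a)$.

If $\tau$ is the ancestor $i\ge0$ levels above $\sigma$, let $w_{\tau,l,\sigma}$ be the $\mathbb P$-mean of $f_{\tau,l}$ over $\sigma_1$ minus its mean over $\sigma_2$. Then $|w_{\tau,l,\sigma}|\le\delta^i$. We shall achieve $|Y_\sigma|\le B+1$ and
$$\Big|\sum_{\sigma\subset\tau}w_{\tau,l,\sigma}\,Y_\sigma(\nu_\sigma(N))\Big|\le C\,l^2(i+1)^4\delta^i \tag{3.2}$$
for all $l$, $N$, all $0\le i\le j$ and all $\tau$ on level $j-i$. The sum runs over cells on level $j$, and $C=C(\theta)$.

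*Step 1: coordinating local choices.* Suppose that, for each $\sigma$ and each integer $b\ge1$, we are given a finite family of functions $y\colon\mathbb N_0\to[-B,B]$. Suppose that they vanish unless $(b-1)B<a<(b+1)B$, and that each family has $0$ in its convex hull. We claim that members $y_{\sigma,b}$ can be selected such that the sums $\sum_by_{\sigma,b}$ satisfy (3.2) in place of $Y_\sigma$.

For $\sigma\subset\tau$, the count $\nu_\sigma(N)$ is a nondecreasing function of $s=\nu_\tau(N)$. The values of $s$ at which it equals a given $a$ form an interval of integers. By (3.1), $\nu_\sigma(N)=\nu_\sigma(N')$ implies $|N-N'|\le2A/\mathbb P(\sigma)$, and therefore
$$|\nu_\tau(N)-\nu_\tau(N')|\le2A\theta^{-i}+2A .$$
So the interval has at most $2^{r_i}$ elements, for an integer $r_i\le C(i+1)$. As in Beck's treatment of Tusnády's problem [7], we fix a partition $\mathcal I(\tau,\sigma,a)$ of it into at most $2(r_i+1)$ dyadic intervals of integers.

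To a function $y$ in the family $(\sigma,b)$ we attach a vector with coordinates $(\tau,l,I)$. Its entry is
$$c_0\,\frac{w_{\tau,l,\sigma}\;y(a)}{l^2(i+1)^3\delta^i}\qquad\text{if }\tau\supset\sigma\text{ and }I\in\mathcal I(\tau,\sigma,a)\text{ for some }a,$$
and zero otherwise. The $\ell^1$-norm of this vector is at most
$$c_0\sum_{l\ge1}\sum_{i\ge0}\frac{2B\cdot B\cdot2(r_i+1)}{l^2(i+1)^3},$$
which is at most $1$ for a suitable $c_0=c_0(\theta)>0$. The vector depends linearly on $y$, and each coordinate involves finitely many families. Lemma 3.3 thus yields a selection whose sum has all coordinates in $[-2,2]$.

The sum in (3.2) equals $c_0^{-1}l^2(i+1)^3\delta^i$ times the sum of the coordinates $(\tau,l,I)$ with $\nu_\tau(N)\in I$ and $|I|\le2^{r_i}$. There are $r_i+1$ such dyadic intervals, and the claim follows.

*Step 2: splitting the indices.* We apply Step 1 twice. First we take the families
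$$y(a)=(u-pbB)\max\{0,\,1-|a-bB|/B\},\qquad u\in\{\lfloor pbB\rfloor,\lceil pbB\rceil\}.$$
Let $Y'_\sigma$ be the sum of the selected functions, so that $|Y_\sigma'|\le1$. The function $pa+Y'_\sigma(a)$ is affine on each block $[(b-1)B,bB]$ and takes integer values at its ends. Its increment $\mu_b$ over the block satisfies $|\mu_b-pB|\le2$. Hence $0\le\mu_b\le B$ by the choice of $B$.

Next, for each set $M\subset\{(b-1)B+1,\ldots,bB\}$ with $\mu_b$ elements, we take the function that equals
$$y(a)=|M\cap[1,a]|-\big(a-(b-1)B\big)\mu_b/B$$
on the block and vanishes elsewhere. The average over all $M$ is zero, so Step 1 applies. Let $Y_\sigma''$ be the sum of the selected functions.

We pass the $a$-th index of $\sigma$ to $\sigma_1$ if $a$ lies in a selected set, and to $\sigma_2$ otherwise. Then $Y_\sigma=Y_\sigma'+Y_\sigma''$. This gives (3.2) and $|Y_\sigma|\le B+1$. Moreover,
$$\nu_{\sigma_1}(N)-N\mathbb P(\sigma_1)=p\big(\nu_\sigma(N)-N\mathbb P(\sigma)\big)+Y_\sigma(\nu_\sigma(N))$$
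has modulus at most $(1-\theta)A+B+1=A$. The same bound holds for $\sigma_2$, so (3.1) holds on level $j+1$.

*Step 3: summing over the levels.* For an index $n$ assigned to $\tau$, the means of $f_{\tau,l}$ along its chain converge to a number $\bar f_{\tau,l}(n)$. Consider the sum of $\nu_\sigma(N)$ times the mean of $f_{\tau,l}$ over $\sigma$, taken over the descendants $\sigma$ of $\tau$ at depth $i$. When $i$ increases by one, it changes exactly by the sum in (3.2). Telescoping gives
$$\Big|\sum_{n<N\text{ assigned to }\tau}\bar f_{\tau,l}(n)-N\int_\tau f_{\tau,l}\,d\mathbb P\Big|\le A+Cl^2\sum_{i\ge0}(i+1)^4\delta^i. \tag{3.3}$$

*Step 4: from chains to sites.* We choose levels $j_0<j_1<\cdots$ and sites $x_n$ recursively. Take $j_n$ so large that $(n+1)(1-\theta)^{j_n}\le1$ and that $x_0,\ldots,x_{n-1}$ lie in distinct cells on level $j_n$. Let $x_n$ be any new point in the cell of the $n$-th chain on that level.

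Let $\tau$ be on level $j$. If $j_n\ge j$, then $x_n\in\tau$ exactly when $n$ is assigned to $\tau$, and in that case $|f_{\tau,l}(x_n)-\bar f_{\tau,l}(n)|\le\delta^{j_n-j}$. These differences add up to at most $1/(1-\delta)$.

The remaining indices, if any, form a segment $0,\ldots,n_*$. Since $(n_*+1)\mathbb P(\tau)\le1$, at most $A+1$ of them are assigned to $\tau$. By the choice of $j_{n_*}$, at most two of their sites lie in $\tau$. The assertion now follows from (3.3). ∎

*Proof of Theorem 3.1.* (i) Enumerate $\mathbb N_0^d$ as $\alpha_1=0,\alpha_2,\ldots$ and apply Proposition 3.2 with
$$\delta=2^{-1/d},\qquad f_{\tau,l}(x)=\frac{(A_\tau x)^{\alpha_l}}{1+2|\alpha_l|}.$$
The case $l=1$ gives $|n_\tau(N)-N\mathbb P(\tau)|\le C$. By Lemma 2.2, the products $\mathbb P(\sigma)\pi_a^\sigma\pi_b^\sigma$ are bounded by $K$ on $\sigma$. They are therefore linear combinations of $f_{\sigma,1},\ldots,f_{\sigma,l_0}$, where $l_0$ and the coefficients are bounded in terms of $d,\Lambda,\theta$. Hence
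$$\|G_\sigma-I\|_2\le\frac C{N\mathbb P(\sigma)}\qquad\text{for all }\sigma\text{ and }N.$$
For a child $\sigma$ of $\tau$ we have $N\mathbb P(\sigma)\ge\theta(n_\tau(N)-C)$, and Lemma 2.3(i) applies.

(ii) Put $p=\mathbb P(\tau_1)/\mathbb P(\tau)$. The site $x_N$ changes $n_{\tau_1}-p\,n_\tau$ by $1-p$ or by $-p$. This quantity thus has modulus at least $\theta/2$ at $N$ or at $N+1$, and Lemma 2.3(ii) applies. ∎

**Remark 3.4.** Balance is necessary for (i). Suppose that all cells have positive mass and that the conclusion of (i) holds for $\Lambda=\{0\}$. Then $e_\tau=|\sin(a-b)|$ in the notation of Lemma 2.3. By induction on the level, every cell receives infinitely many sites. Suppose that a child carries a very small fraction $p$ of the mass of $\tau$, and consider a moment when $\tau$ has $n=\lfloor1/(4p)\rfloor$ sites. The child has at least one site, since the filter is defined. Hence
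$$C/n\ge e_\tau\ge n^{-1/2}-p^{1/2}\ge\tfrac12n^{-1/2},$$
which bounds $p$ from below.

## 4. Halton points

### 4.1. The exact rate

In this section, $\mathbb P$ is the Lebesgue measure. For a prime $p$ and $n=\sum_{j\ge1}n_jp^{j-1}$ with digits $0\le n_j<p$, let $\varphi_p(n)=\sum_{j\ge1}n_jp^{-j}$. The Halton points in the distinct prime bases $p_1,\ldots,p_d$ are
$$x_n=\big(\varphi_{p_1}(n),\ldots,\varphi_{p_d}(n)\big),\qquad n\ge0 .$$

**Theorem 4.1.** *Let $r$ be the number of odd bases. Fix $\Lambda$ and $J\ge d$, and let $E(N)$ be the maximum of $e_\tau(N)$ over the cells on the levels $0,\ldots,J-1$. Then $E(N)$ is defined for all large $N$, and*
$$0<\limsup_{N\to\infty}\frac{N\,E(N)}{(\log N)^r}<\infty .$$

The same then holds for the average over the cells, which is the quantity reported in [13]. For the first $d$ primes, we have $r=d-1$. The upper bound comes from the following estimate.

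**Theorem 4.2.** *Let $f\in C^\infty(\mathbb R^d)$, and let $\Omega=I_1\times\cdots\times I_d\subset D$ be a product of intervals of the form $[a,b)$. Suppose that at most $r$ of the intervals $I_i$ have an endpoint outside $\mathbb Z[1/p_i]$. Then*
$$\Big|\sum_{n<N,\ x_n\in\Omega}f(x_n)-N\int_\Omega f\,dx\Big|\le C(\log N)^{\max\{r,1\}}\qquad\text{for }N\ge2,$$
*where $C$ depends on $f$, $\Omega$ and the bases. In particular, the exponent is $1$ for $\Omega=D$.*

**Corollary 4.3.** *If $\Lambda\neq\{0\}$, the discrete orthonormal polynomials of the Halton points on the whole cube satisfy*
$$0<\limsup_{N\to\infty}\frac N{\log N}\,\sup_D|\pi^{D,(N)}-\pi^D|<\infty .$$

### 4.2. The upper bound

We begin with one coordinate. Fix a prime $p$ and an interval $I\subset[0,1)$ as in Theorem 4.2. Let $f=g\,1_I$, where $|g|,|g'|,|g''|\le1$ on $[0,1]$. Constants may depend on $p$ and $I$, but not on $g$.

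Let $E_jf$ be the piecewise mean of $f$ on the intervals $[kp^{-j},(k+1)p^{-j})$ of *level* $j$. We write
$$E_jf-E_{j-1}f=u_j+w_j .$$
Here $w_j$ is the restriction of the left-hand side to those intervals of level $j-1$ that contain an endpoint of $I$ outside $\mathbb Z[1/p]$. Both parts have mean zero. Moreover, $|u_j|\le Cp^{-j}$, while $w_j$ is bounded and supported on at most $2p$ intervals of level $j$.

The intervals of level $j$ correspond under $\varphi_p$ to the residue classes modulo $p^j$. We therefore have the following property.

(P) The sequences $u_j\circ\varphi_p$ and $w_j\circ\varphi_p$ have period $p^j$. Over a period, their values sum to zero and their moduli sum to at most $C$.

For $h\ge1$, let $\langle m\rangle$ be the distance from $m$ to $p^h\mathbb Z$. For $q$ coprime to $p$, put
$$\rho_h(q)=\sum_{m\in(\mathbb Z/p^h)^\times}\frac1{\langle m\rangle\langle mq\rangle}.$$
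By the Cauchy–Schwarz inequality, $\rho_h(q)\le C$. Also,
$$\sum_{q\in(\mathbb Z/p^h)^\times}\rho_h(q)=\Big(\sum_{m\in(\mathbb Z/p^h)^\times}\frac1{\langle m\rangle}\Big)^2\le Ch^2. \tag{4.1}$$

**Lemma 4.4.** *Let $j\ge1$, $h=\lceil j/2\rceil$, and let $q\ge1$ be coprime to $p$. For all integers $a,T\ge0$,*
$$\Big|\sum_{t<T}u_j\big(\varphi_p(a+qt)\big)\Big|\le C\big(p^{-j/2}+\rho_h(q)\big).$$

*Proof.* By (P), we may assume $T\le p^j$. Put $l=j-h$, and let $\beta_j(n)=n_j-(p-1)/2$ be the centered $j$-th digit.

Let $U$ be an interval of level $l$ with no endpoint of $I$ in its interior, and let $c_U$ be the value of $f'$ at its midpoint. Since $f'=c_U+O(p^{-l})$ on $U$, we have
$$u_j(\varphi_p(n))=p^{-j}c_U\,\beta_j(n)+O(p^{-j-l})\qquad\text{if }\varphi_p(n)\in U .$$
On the at most two other intervals of level $l$, we put $c_U=0$ and use $|u_j|\le Cp^{-j}$. The numbers $a+qt$ are distinct modulo $p^j$, so all error terms together contribute $O(p^{-l})$.

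Now split the sum according to $t\bmod p^l$. On each class, $U$ is fixed and the main terms add up to $p^{-j}c_U\sum_s\beta_h(a'+qs)$, where $a'$ is an integer and $s$ runs through an interval. Expand
$$\beta_h(n)=\sum_{m\bmod p^h}\widehat\beta(m)\,e^{2\pi\mathrm imn/p^h}.$$
We have $\widehat\beta(m)=0$ for $p\mid m$, since $\beta_h$ has mean zero on each class modulo $p^{h-1}$. Otherwise $|\widehat\beta(m)|\le C/\langle m\rangle$, since $\beta_h$ is constant on $p$ intervals of residues. The geometric sum over $s$ is at most $p^h/\langle mq\rangle$ in modulus. Each of the $p^l$ classes thus contributes at most $Cp^{h-j}\rho_h(q)$. ∎

To bound $\rho_h(q)$ for individual $q$, we use $p$-adic linear forms in logarithms. Levin [19] has applied this tool to the mean discrepancy of Halton points. We need the following consequence of Yu's theorem [22], where $v_p$ is the $p$-adic valuation.

*Let $a_1,\ldots,a_d$ be nonzero rationals, where the numerator and denominator of $a_i$ are at most $H_i\ge3$ in modulus. Let $k_1,\ldots,k_d$ be integers of modulus at most $L\ge3$, with $\prod a_i^{k_i}\ne1$. Then*
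$$v_p\Big(\prod_i a_i^{k_i}-1\Big)\le C(d,p)\,\log L\,\prod_i\log H_i. \tag{4.2}$$

**Lemma 4.5.** *Let $p$ be one of the bases, and let $q$ be a product of powers of the other bases, with exponents between $0$ and $L\ge3$. Then*
$$\rho_h(q)\le C\big(q^{-1/2}+e^{-ch/\log L}\big),$$
*where $c,C>0$ depend only on the bases.*

*Proof.* Consider a term of $\rho_h(q)$. Choose the representatives $m$ and $m'\equiv mq$ of least modulus, and put $H=\max\{|m|,|m'|\}$. If $mq=m'$, then $H\ge q$. Otherwise, (4.2) gives
$$h\le v_p(qm/m'-1)\le C\log L\,\log(3H).$$
In both cases $H\ge H_0:=\min\{q,\frac13e^{h/(C\log L)}\}$. By the Cauchy–Schwarz inequality, the terms with $\langle m\rangle\ge H_0$ sum to $O(H_0^{-1/2})$, and so do those with $\langle mq\rangle\ge H_0$. ∎

*Proof of Theorem 4.2.* Multiply $f$ by a cutoff that equals one on $D$, and expand it in a Fourier series of period $2$. The coefficients decay faster than any power. It therefore suffices to treat products $\prod_if_i$ of univariate functions $f_i=g_i1_{I_i}$ as above, with a constant independent of the $g_i$.

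Put $L=\max\{3,\lceil\log_2N\rceil\}$. Outside two intervals of level $L$, we have $|f_i-E_Lf_i|\le1/N$. Each of these intervals contains at most one of the points $\varphi_{p_i}(n)$, $n<N$. Replacing all $f_i$ by $E_Lf_i$ thus changes the sum by $O(1)$. We expand
$$\prod_iE_Lf_i=\prod_i\Big(\int_0^1f_i+\sum_{j=1}^Lu_{i,j}+\sum_{j=1}^Lw_{i,j}\Big)$$
and sum each resulting term over the first $N$ sites. The constant term gives $N$ times the integral.

Any other nonzero term has factors $u_{i,j_i}$ for $i$ in a set $S$, and factors $w_{i,j_i}$ for $i$ in a disjoint set $R$ with $|R|\le r$. Fix $S$ and $R$. If $S$ is empty, each term contributes $O(1)$ by (P) and the Chinese remainder theorem. There are at most $L^r$ such terms.

If $S$ is not empty, we may also fix an index $k\in S$ at which the level is maximal within $S$. Put
$$p=p_k,\qquad j=j_k,\qquad h=\lceil j/2\rceil,\qquad q=\prod_{i\in(S\cup R)\setminus\{k\}}p_i^{j_i}.$$
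By (P) and the Chinese remainder theorem, the product of the factors other than the $k$-th has period $q$, and its moduli sum to $O(1)$ over a period. We split the sum into classes modulo $q$ and apply Lemma 4.4. The term then contributes at most $C(p^{-j/2}+\rho_h(q))$.

For given $j$, there are at most $j^dL^{|R|}$ terms. So the parts $p^{-j/2}$ sum to $O(L^r)$. For the parts $\rho_h(q)$, put $j_*=C_1(\log L)^2$, with $C_1$ so large that $e^{-ch/\log L}\le L^{-d}$ for $j>j_*$. There are three cases.

- Let $j>j_*$. The series $\sum q^{-1/2}$ over all products of powers of the bases converges, and there are at most $L^d$ terms. By Lemma 4.5, the total is $O(L)$.
- Let $j\le j_*$ and $R=\emptyset$. There are at most $j_*^d=O(L)$ terms, each of size $O(1)$.
- Let $j\le j_*$ and $i\in R$. The multiplicative order of $p_i$ modulo $p^h$ is at least $cp^h$, because $v_p(p_i^t-1)\le v_p(t)+C$ for all $t\ge1$. If $j_i$ runs through $1,\ldots,L$ while the other levels are fixed, then $q$ takes each value modulo $p^h$ at most $1+CLp^{-h}$ times. By (4.1), the total is at most
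$$CL^{|R|-1}\sum_{j\le j_*}j^{d+2}\big(1+Lp^{-j/2}\big)=O(L^{|R|}).$$

Altogether, the error is $O(L^r+L)$. ∎

### 4.3. The lower bound

Let $s=1$ on $[0,\frac12)$ and $s=-1$ on $[\frac12,1)$.

**Proposition 4.6.** *Let $p_1,\ldots,p_r$ be distinct odd primes, $r\ge1$, and put*
$$F(n)=\prod_{i=1}^rs\big(\varphi_{p_i}(n)\big),\qquad S(N)=\sum_{n<N}F(n).$$
*Then $\max_{N\le X}|S(N)|\ge c(\log X)^r$ for some $c>0$ and all large $X$.*

Levin's lower bound [18] uses a box whose corner has specially chosen digits. Here the tree prescribes the corner $(\frac12,\ldots,\frac12)$. We reduce $S$ to the partial sums of a Dirichlet character whose values at the $p_i$ have been modified. Such sums are studied in [9, 17], and lower bounds with the full power of the logarithm are proved in special cases in [4]. In our situation the modified values are roots of unity, and we cancel their oscillation with an auxiliary character.

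*Proof.* Put $P=p_1\cdots p_r$ and let $L\ge1$. Constants do not depend on $L$. For a sequence $f$ with period $P^L$ and mean zero, let $\|f\|$ be the largest modulus of its sum over an interval of integers. If $\ell\ge1$ is coprime to $P$ and $\ell^{-1}$ is its inverse modulo $P^L$, then
$$\|f(\ell^{-1}\,\cdot)\|\le\ell\,\|f\|. \tag{4.3}$$
Indeed, an interval splits into $\ell$ progressions of difference $\ell$, and multiplication by $\ell^{-1}$ maps each of them to an interval modulo $P^L$.

*Step 1: a periodic model.* For an odd prime $p$ and $p\nmid u$, let $\sigma_p(u)=1$ if the least positive residue of $u$ modulo $p$ is odd, and $\sigma_p(u)=-1$ otherwise. This function has mean zero on $(\mathbb Z/p)^\times$.

All digits of $\frac12$ in base $p$ equal $(p-1)/2$. If $2n+1=p^vu$ with $p\nmid u$, then the first $v$ digits of $n$ equal $(p-1)/2$ as well. The next digit is congruent to $(u-1)/2$ and differs from $(p-1)/2$. It is smaller exactly when $\sigma_p(u)=1$. Thus $s(\varphi_p(n))=\sigma_p(u)$.

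Define
$$F_L(z)=\prod_{i=1}^r\sigma_{p_i}\big(z/p_i^{v_{p_i}(z)}\big)\quad\text{if all }v_{p_i}(z)<L,$$
and $F_L(z)=0$ otherwise. This sequence has period $P^L$ and mean zero.

Fix an integer $k$ with $3^k\ge P$, and let $n\ge0$. For $0\le t<P^{kL}$, the numbers $z=2(n+P^Lt)+1$ run through the residues modulo $P^{(k+1)L}$ that reduce to $2n+1$ modulo $P^L$. By the Chinese remainder theorem, the mean of $F_{(k+1)L}(z)$ over them is $F_L(2n+1)$. Moreover, $F(n+P^Lt)=F_{(k+1)L}(z)$ except for a fraction of at most $r3^{-kL}$ of the values of $t$. Hence
$$\Big|P^{-kL}\sum_{t<P^{kL}}F(n+P^Lt)-F_L(2n+1)\Big|\le rP^{-L}.$$

We sum this over an interval of at most $P^L$ integers in $[0,2P^L)$. The sequence $F_L(2n+1)$ is a translate of $F_L(2n)$, so (4.3) with $\ell=2$ gives
$$\|F_L\|\le4\max_{N\le2P^{(k+1)L}}|S(N)|+2r. \tag{4.4}$$

*Step 2: isolating one character.* Since $\sigma_{p_i}$ is nonzero with mean zero, there is a nontrivial character $\chi_i$ modulo $p_i$ with $\gamma_i=\sum_u\sigma_{p_i}(u)\overline{\chi_i(u)}\ne0$. The product $\chi=\prod_i\chi_i$ is primitive modulo $P$. Define $g_L$ like $F_L$, with $\chi_i$ in place of $\sigma_{p_i}$. Then
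$$\sum_{1\le\ell<P,\ (\ell,P)=1}\chi(\ell)\,F_L(\ell^{-1}z)=\gamma_1\cdots\gamma_r\,g_L(z),$$
and (4.3) gives
$$\|g_L\|\le C\|F_L\|. \tag{4.5}$$

Put $\omega(p_i)=\prod_{i'\ne i}\chi_{i'}(p_i)$, and extend $\omega$ completely multiplicatively to products of the $p_i$. If $b\mid P^{L-1}$ and $u$ is coprime to $P$, then $g_L(bu)=\omega(b)\chi(u)$. At all other integers, $g_L$ vanishes. The function
$$T(y)=\sum_{1\le u\le Py}\chi(u),\qquad y\ge0,$$
has period one, and
$$\sum_{1\le z\le P^Ly}g_L(z)=\sum_{b\mid P^{L-1}}\omega(b)\,T\big(P^{L-1}y/b\big). \tag{4.6}$$

*Step 3: the auxiliary character.* We use Chevalley's theorem [11, Théorème 1]. *If $\Gamma\subset\mathbb Q^\times$ is a finitely generated group and $\mu,M$ are positive integers, there is $q$ coprime to $M$ such that every element of $\Gamma$ congruent to $1$ modulo $q$ is a $\mu$-th power in $\Gamma$.*

Let $\Gamma$ be generated by $-1,2,p_1,\ldots,p_r$. The prescription
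$$\psi(-1)=-\chi(-1),\qquad\psi(2)=-1,\qquad\psi(p_i)=\overline{\omega(p_i)}$$
defines a character of $\Gamma$ of some finite order $\mu$. By Chevalley's theorem with $M=2P$, it factors through the image of $\Gamma$ in $(\mathbb Z/q)^\times$ for some $q$ coprime to $2P$. It therefore extends to a Dirichlet character modulo $q$. After passing to the conductor, we may assume that $\psi$ is primitive. Then $\psi$ is nontrivial, and $\chi\psi$ is an odd primitive character modulo $Pq$.

Put $Z=\sum_{u=1}^q\psi(u)T(u/q)$. Evaluate (4.6) at $y=u/q$, multiply by $\psi(u)$ and sum over $u$. The divisor $b$ contributes $\omega(b)\psi(b)\overline{\psi(P^{L-1})}\,Z$. Since $\omega(b)\psi(b)=1$ for all $L^r$ divisors, we obtain
$$q\,\|g_L\|\ge|Z|\,L^r. \tag{4.7}$$

It remains to show that $Z\ne0$. With $\{\cdot\}$ denoting the fractional part,
$$T(y)=\sum_{a=1}^P\chi(a)\big(\lfloor y-a/P\rfloor+1\big)=\text{const}-\sum_{a=1}^P\chi(a)\{y-a/P\}.$$
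The constant drops out of $Z$, because $\psi$ is nontrivial. The substitution $w\equiv Pu-qa\pmod{Pq}$ gives
$$|Z|=\Big|\frac1{Pq}\sum_{w=1}^{Pq}w\,(\chi\psi)(w)\Big| .$$
For an odd primitive character, the right-hand side is $\sqrt{Pq}/\pi$ times the modulus of its Dirichlet $L$-function at $1$. This is nonzero by Dirichlet's theorem.

The proposition follows from (4.4), (4.5) and (4.7), with the largest $L$ for which $2P^{(k+1)L}\le X$. ∎

### 4.4. Consequences for filters and orthogonal polynomials

*Proof of Theorem 4.1.* Let first $r\ge1$. The endpoints of all cells lie in $\mathbb Z[1/2]$. Theorem 4.2 thus gives $G_\sigma=I+O((\log N)^r/N)$ for each of the finitely many cells involved. The upper bound follows from Lemma 2.3(i).

For a cell $\sigma$ on level $d$, the ratio $n_\sigma(N)/N$ is a product of $d$ splitting ratios. By Lemma 2.3(ii), each of them is within $CE(N)$ of $\frac12$. Hence $|n_\sigma(N)/N-2^{-d}|\le CE(N)$. The product of $s$ over the coordinates with odd base is constant on each such cell and has integral zero. Therefore $|S(N)|\le CN\,E(N)$ for large $N$. Proposition 4.6 gives the lower bound, as the maximizing $N$ tend to infinity with $X$.

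If $r=0$, then $d=1$ and $p_1=2$. The lower bound follows from Theorem 3.1(ii), applied to the root. For the upper bound, put $\Delta_N=\sum_{n<N}(x_n-\frac12)$, which is $O(\log N)$ by Theorem 4.2. For a polynomial $f$, we have the classical relation (compare [16])
$$\sum_{n<N}f(x_n)=N\int_0^1f\,dx+\big(f(1)-f(0)\big)\Delta_N+O(1). \tag{4.8}$$
To see it, subtract a linear function so that $f(0)=f(1)$. The binary expansion of $N$ splits the sites into shifted equidistant grids of distinct sizes $2^j$. By the Euler–Maclaurin formula, a grid of size $2^j$ contributes an error $O(2^{-j})$.

Let $\tau$ be on level $j$. The sites in a child $[a,b)$ are the affine image of the first $2^{-j-1}N+O(1)$ sites. Put $\varepsilon=\Delta_{\lfloor2^{-j-1}N\rfloor}/N$, which is the same for both children. Since $\varepsilon^2=O(1/N)$, relation (4.8) yields
$$\int_{[a,b)}f\,d\widehat{\mathbb P}_N=\int_{a+\varepsilon}^{b+\varepsilon}f\,dx+O(1/N),$$
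uniformly on bounded sets of polynomials of fixed degree. On each child $\sigma$, the shifted polynomials $\pi^\sigma(\cdot-\varepsilon)$ thus have the empirical Gram matrix $I+O(1/N)$. Here only the polynomials are shifted, and the cells stay fixed. The shift preserves degrees, leading coefficients and relation (2.1). The proof of Lemma 2.3(i) therefore applies to the shifted polynomials and gives $Q^{(N)}_\tau=Q_\tau+O(1/N)$. ∎

*Proof of Corollary 4.3.* Theorem 4.2 gives $G_D=I+O(\log N/N)$. The upper bound follows from $\pi^{D,(N)}=\pi^DR_D^{-1}$.

The second monomial is a coordinate function, say with base $p$. The corresponding discrete polynomial vanishes where this coordinate equals its empirical mean, while the continuous one vanishes at $\frac12$ and has slope $\sqrt{12}$. So $N\sup_D|\pi^{D,(N)}-\pi^D|$ is at least the modulus of
$$\sum_{n<N}\big(\varphi_p(n)-\tfrac12\big)=\sum_{j\ge1}p^{-j}\sum_{n<N}\beta_j(n).$$
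Every inner sum is nonpositive. It is at most $-p^{j-1}/4$ if $N\bmod p^j$ lies in $[p^{j-1}/2,p^{j-1}]$. The mean of the displayed expression over $1\le N\le p^L$ is therefore at most $-L/(8p^2)$, which proves the lower bound. ∎

## 5. Conclusions

For balanced measures on the dyadic tree, the best rate at which the samplet filters of an infinite sequence can approach the multiwavelet filters is the reciprocal of the cluster size. A single sequence attains it on all levels and for all downward closed index sets. Halton points in distinct prime bases miss this rate by one logarithm for each odd base, on every tree of fixed depth at least $d$. Among them, only the binary van der Corput sequence attains the order $1/N$.

The construction of Section 3 uses a compactness argument, and we do not provide an efficient algorithm for generating its sites. Theorem 4.1 describes the largest errors as $N\to\infty$ at fixed depth. It does not account for the slower decay at small leaf sizes that is observed in [13].
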